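# Fixed-Order Nonsmooth H∞ Synthesis for Regular Plants: Convergence from Every Stabilizing Controller

Claude

*Autonomous unpublished manuscript*

*Abstract*— Convergence theorems for nonsmooth H∞ synthesis assert that accumulation points of the iterates are critical. For dynamic controllers the cost is not coercive, and a stabilizing accumulation point need not exist. We close this gap for fixed-order controllers, centralized or decentralized, and plants that satisfy the standard rank conditions of H∞ control.

Our method combines first-order steps with changes of the controller order, and uses no Lyapunov variables. In exact arithmetic, from every stabilizing start, the entire sequence of closed loops converges in the H∞ norm. The limit controller is stabilizing, and all its stabilizing realizations within the prescribed structure and order are Clarke critical. An ε-critical realization is found after $O(\varepsilon^{-2}\log^q(1/\varepsilon))$ norm evaluations. The constants, including $q$, are problem dependent, but depend on the initial controller only through its cost. No boundedness or nondegeneracy of the iterates is assumed.

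*Index Terms*— H∞ synthesis, fixed-order control, decentralized control, Clarke subdifferential, order reduction, Kurdyka–Łojasiewicz inequality.

## I. INTRODUCTION

This paper concerns the convergence of descent methods for H∞ synthesis when the order of the controller is prescribed. Apkarian and Noll [1] proposed to minimize the closed-loop norm directly over the controller data. Their convergence result [1, Prop. 1 and Sec. VI] states that every accumulation point of the iterates is Clarke critical. Later bundle methods [2], [3] carry certificates of the same kind. The Kurdyka–Łojasiewicz inequality gives convergence to a single point for suitable methods [4], [5], provided the iterates stay in a compact set on which the cost is well behaved.

For static gains, such compactness often follows from coercivity of the cost. This underlies the recent discrete-time convergence and complexity results for state feedback [6], [7] and static output feedback [8], [9].

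Dynamic controllers behave differently. At bounded cost, a controller pole can move to infinity or cancel with a zero on the imaginary axis, and no change of coordinates prevents this. In the full-order case, Tang and Zheng [10] showed that nondegenerate critical points are globally optimal. Soleymani and Jaillet [11] made this quantitative on compact slices of a convex lifting. They point out that keeping the iterates of a method in such a slice is a separate question. To our knowledge, no local method for fixed-order dynamic H∞ synthesis has been shown to reach a stabilizing critical point of the unmodified cost under assumptions on the plant alone.

We give such a method for block-diagonal controllers of bounded order and finite families of regular plants. Theorem 1 strengthens the certificate of [1] for this class in three ways. A stabilizing limit exists and attracts the whole sequence. Its criticality does not depend on the realization. Finally, there is a complexity bound that is uniform over each sublevel set, although these sets are not compact.

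The main observation is that controllers of bounded cost can degenerate only toward a *stabilizing* controller of lower order and no greater cost. If removing states is charged a price $\eta$ in performance, then the controller has a realization whose conditioning is polynomial in $1/\eta$. We let $\eta$ tend to zero so slowly that this costs only logarithmic factors.

Several ingredients are borrowed. Taking a step from several truncations and keeping the best is the rank reduction mechanism of Olikier, Gallivan and Absil [12], developed for smooth costs on matrices of bounded rank. Passing to lower degree at the boundary appears in rational $L^2$ approximation [13]. Our truncation is the Ho–Kalman–Kung construction [14]. The convex local model and the exponent $2$ are those of prox-linear methods [2], [15]. Lemma 5 adapts an argument of Kurdyka [16].

Section II states the problem and gives examples. Section III describes limits of controllers, and Section IV shows how to remove and add states. The algorithm and its analysis are in Section V.

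## NOTATION

Finite-dimensional spaces carry the Euclidean norm $\|\cdot\|$. We write $\mathbb C_+$ for the open right half-plane, $\deg$ for the McMillan degree, and $\partial$ for the Clarke subdifferential [17]. The letter $C$ without subscript denotes a positive constant that may change between occurrences.

We use three facts of semialgebraic geometry [18], [19].

- Sets defined by first-order formulas in polynomial inequalities are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function $(0,\rho)\to\mathbb R$ has a convergent Puiseux expansion at $0$. Hence it is $O(t^{-q})$ for some $q$. If it tends to $0$, it is $O(t^\alpha)$ for some $\alpha>0$. If it is bounded, its derivative is $O(t^{-\kappa})$ for some $\kappa\in(0,1)$.

## II. FIXED-ORDER H∞ SYNTHESIS

We are given finitely many plants, indexed by $\nu$, each of the form

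$$
\begin{bmatrix}\dot\xi\\ z\\ y\end{bmatrix}=
\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&0\end{bmatrix}
\begin{bmatrix}\xi\\ w\\ u\end{bmatrix},
\tag{1}
$$

with $(A,B_2)$ stabilizable and $(C_2,A)$ detectable. All are controlled by the same law $u=Ky$. The class $\mathcal K$ consists of the proper real rational controllers

$$
K=\operatorname{diag}(K^{(1)},\dots,K^{(L)}),\qquad \deg K^{(l)}\le k_l .
$$

A block with $k_l=0$ may be restricted to a linear subspace, for instance a sparsity pattern. Put $k=\sum_l k_l$. Ordinary fixed-order synthesis is the case $L=1$.

For $r=(r_1,\dots,r_L)$ with $0\le r_l\le k_l$, let $X_r$ be the Euclidean space of realizations $x$ in which block $l$ has data $(A_K,B_K,C_K,D_K)$ with $r_l$ states. The order of $x$ is $|r|=\sum_l r_l$. A realization is *stabilizing* if all closed-loop state matrices are Hurwitz. A controller is stabilizing if its minimal realizations are.

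Let $T^\nu(K)$ be the closed-loop map from $w$ to $z$, and let $P^\nu=C_2(sI-A)^{-1}B_2$ for plant $\nu$. A controller is stabilizing if and only if all the matrices

$$
H^\nu(K)=\begin{bmatrix}I&-K\\-P^\nu&I\end{bmatrix}^{-1}
$$

are stable [20, Chs. 5 and 12]. The synthesis problem is

$$
\text{minimize } f(K)=\max_\nu\|T^\nu(K)\|_\infty\quad\text{over stabilizing }K\in\mathcal K.
$$

We write $\mathcal K_\gamma$ for the set of stabilizing $K\in\mathcal K$ with $f(K)\le\gamma$.

Functions of a controller are also regarded as functions of its realizations. The stabilizing realizations form an open subset of $X_r$. On it, $T^\nu$ and $H^\nu$ are analytic maps into $\mathbf H_\infty$, by the Neumann series for the resolvent. Hence $f$ is locally Lipschitz and Clarke regular there [17, Thm. 2.3.10]. It is also semialgebraic, since the frequency response is rational in $x$ and the frequency.

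A stabilizing $x\in X_r$ is *critical* if $0\in\partial f(x)$. It is *$\varepsilon$-critical* if some stabilizing $x'\in X_r$ satisfies $\|x'-x\|\le\varepsilon$ and $\operatorname{dist}(0,\partial f(x'))\le\varepsilon$.

A plant is *regular* if $D_{12}$ has full column rank, $D_{21}$ has full row rank, and for every real $\omega$ the matrices

$$
\begin{bmatrix}A-\mathrm i\omega I&B_2\\C_1&D_{12}\end{bmatrix},\qquad
\begin{bmatrix}A-\mathrm i\omega I&B_1\\C_2&D_{21}\end{bmatrix}
$$

have full column rank and full row rank, respectively. These are the usual conditions of Riccati-based synthesis [20]. We need only the following consequence.

**(R)** For every $\gamma$, the norms $\|H^\nu(K)\|_\infty$ are bounded on $\mathcal K_\gamma$.

**Lemma 1.** If all plants are regular, then (R) holds.

*Proof:* Fix a plant, and choose $F_0,L_0$ with $A+B_2F_0$ and $A+L_0C_2$ Hurwitz. The Youla parametrization [20, Ch. 12] assigns to each stabilizing $K$ a stable $Q$ such that $T(K)=T_1+T_2QT_3$. Here $T_1$ is stable, and $T_2,T_3$ have the realizations

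$$
(A+B_2F_0,\,B_2,\,C_1+D_{12}F_0,\,D_{12}),\qquad (A+L_0C_2,\,B_1+L_0D_{21},\,C_2,\,D_{21}).
$$

Moreover, $H(K)$ is affine in $Q$ with fixed stable coefficients. By regularity, $T_2$ has full column rank and $T_3$ has full row rank on the compactified imaginary axis. Thus $\|Q\|_\infty\le C(\gamma+\|T_1\|_\infty)$ on $\mathcal K_\gamma$, which bounds $H(K)$. ∎

**Example 1. Descent without a stabilizing limit.** Take $A=-1$, $D_{12}=D_{21}=1$, and all other data zero. This plant is regular, and $T(K)=K$. A first-order realization $x=(-a,b,c,e)$ is stabilizing when $a>0$, and then

$$
f(x)=\max\{|e|,|e+bc/a|\}.
$$

Scaling $(c,e)$ shows that $x$ is critical exactly when $f(x)=0$. With $\tau=1/(1+a)$, the continuous map $x\mapsto(-a/2,b,\tau c/2,\tau e)$ multiplies $f$ by $\tau$. It therefore satisfies both descent axioms of [1, Sec. VI-B] throughout the stabilizing set.

Nevertheless, from every noncritical start we have $a_j\to0$, and the costs tend to $f(x_0)\prod_{j\ge0}(1+2^{-j}a_0)^{-1}>0$. So these axioms ensure neither a stabilizing limit nor convergence to a critical value. □

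**Example 2. A singular plant.** For $\dot\xi=-\xi+w+u$, $z=y=\xi$ and static $K<1$, the cost is $1/(1-K)$. It has no critical point, so (R) cannot simply be omitted. □

**Example 3. Criticality depends on the realization.** The plant $\dot\xi=-\xi+w$, $z=\xi-u$, $y=w$ is regular, with $T(K)=1/(s+1)-K$. The best static gain is $1/2$. Its first-order realization $(-1,0,0,1/2)$ is critical, because only the variation of $D_K$ affects $T$ to first order.

The realization $(-1,1,0,1/2)$ of the same controller is not critical: along $(-1,1,t,(1-t)/2)$, $0\le t\le1$, the cost is $(1-t)/2$. For $k=1$, the certificate of [1] allows the limit $K=1/2$, while Theorem 1(b) excludes it. □

Hypothesis (R) is in force from now on.

## III. LIMITS OF CONTROLLERS IN CLOSED LOOP

We first recall some realization theory. Let $(A_K,B_K,C_K,D_K)$ be a minimal realization of the block $K^{(l)}$. Let $s_0>0$ not be a pole, and put $F=(s_0I-A_K)^{-1}$. Then

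$$
K^{(l)}(s)=\sum_{i\ge0}E_i(s_0-s)^i,\qquad E_0=D_K+C_KFB_K,\qquad E_i=(C_KF)F^{i-1}(FB_K)\quad(i\ge1).
$$

The triple $(F,FB_K,C_KF)$ is minimal. Let $\mathcal O$ and $\mathcal C$ be its observability and controllability matrices with $k_l$ blocks. They have full rank $\deg K^{(l)}$, and

$$
\Gamma:=[E_{a+b-1}]_{a,b=1}^{k_l}=\mathcal O\mathcal C,\qquad
\Gamma^+:=[E_{a+b}]_{a,b=1}^{k_l}=\mathcal OF\mathcal C.
\tag{2}
$$

Thus $\Gamma$ has rank $\deg K^{(l)}$, as does the infinite Hankel matrix. Conversely, by Kronecker's theorem, a power series whose infinite Hankel matrix has finite rank is rational.

We write $K_j\rightharpoonup K$ if $H^\nu(K_j)\to H^\nu(K)$ locally uniformly in $\mathbb C_+$ for every $\nu$. For the first plant, put $P=P^1$ and denote the right-hand blocks of $H^1(K)$ by

$$
N(K)=K(I-PK)^{-1},\qquad S(K)=(I-PK)^{-1}=I+PN(K).
$$

**Lemma 2.** Every sequence in $\mathcal K_\gamma$ has a subsequence with $K_j\rightharpoonup K$ for some $K\in\mathcal K_\gamma$. Along this subsequence,

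$$
f(K)\le\liminf f(K_j),\qquad \deg K\le\liminf\deg K_j .
$$

Moreover, $K_j\to K$ uniformly near every $s_0>0$ at which $S(K)$ is invertible.

*Proof:* By (R) and Montel's theorem, we may assume that each $H^\nu(K_j)$ converges locally uniformly to a bounded holomorphic function $\bar H^\nu$ on $\mathbb C_+$. Let $N$ and $S=I+PN$ be the right-hand blocks of $\bar H^1$. Since $P$ is strictly proper, $S(s)\to I$ as $s\to+\infty$. Hence $K:=NS^{-1}$ is meromorphic in $\mathbb C_+$ and bounded as $s\to+\infty$.

If $S(s_0)$ is invertible, then $K_j=N(K_j)S(K_j)^{-1}\to K$ uniformly near $s_0$. The Taylor coefficients converge, so $K$ inherits the block structure and the linear restrictions, and its coefficients are real. The Hankel rank of each block cannot increase in the limit. Therefore $K$ is rational. It is proper, belongs to $\mathcal K$, and satisfies the degree inequality.

Passing to the limit near $s_0$ in the identity that defines $H^\nu(K_j)$ gives $H^\nu(K)=\bar H^\nu$. This rational function is bounded in $\mathbb C_+$, hence stable. So $K$ is stabilizing.

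Finally, at every $s\in\mathbb C_+$ that is not an eigenvalue of the plant, $T^\nu(K)(s)$ is an affine function of $H^\nu(K)(s)$. Thus $T^\nu(K_j)(s)\to T^\nu(K)(s)$. Since the H∞ norm is a supremum over $\mathbb C_+$, the inequality for $f$ follows. ∎

The cost can drop in the limit. In Example 1, the controllers $a/(s+a)$ have cost $1$, and $a/(s+a)\rightharpoonup0$ as $a\to0$.

To measure this convergence, fix a set $\Lambda$ of $4k+1$ positive numbers that are not poles of $P$. For stabilizing controllers in $\mathcal K$, define

$$
\Phi(K)=\big(N(K)(s)\big)_{s\in\Lambda},\qquad d(K,K')=\|\Phi(K)-\Phi(K')\|.
$$

This is a metric. Indeed, at least $2k+1$ points of $\Lambda$ are poles of neither $K$ nor $K'$. At those points $K=N(I+PN)^{-1}$, so $d(K,K')=0$ forces $K=K'$ there. The entries of $K-K'$ have numerators of degree at most $2k$, and therefore vanish identically.

By Lemma 2 and a subsequence argument, $(\mathcal K_\gamma,d)$ is compact, and convergence in $d$ on this set is equivalent to $\rightharpoonup$. Both $f$ and $\deg$ are lower semicontinuous on it.

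Let $G(x)=((T^\nu(x))_\nu,\Phi(x))$, and give its range the norm $\max_\nu\|\cdot\|_\infty+\|\cdot\|$. We call $M\ge1$ a *bound at* $x\in X_r$ if the closed ball of radius $1/M$ about $x$ consists of stabilizing realizations, and $\|G'\|\le M$ and $\|G''\|\le M$ on this ball. This is a semialgebraic condition on $(x,M)$, and it persists when $M$ increases. Every stabilizing realization has a neighborhood whose points share a common bound.

## IV. CHANGING THE ORDER

### A. Truncation

Given a stabilizing $K\in\mathcal K$, we form realizations of orders $0,\dots,\deg K$ as follows.

**Truncations of $K$**

1. Among the points of $\Lambda$ that are not poles of $K$, choose $s_0$ minimizing $\|K(s_0)\|$.
2. For each block, form the matrices (2) and a singular value decomposition of $\Gamma$. Merge the nonzero singular values of all blocks into one nonincreasing list.
3. For $n=0,\dots,\deg K$, keep the first $n$ values in the list. If $U\Sigma V^T$ is the part kept in a given block, put
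$$
\hat F=\Sigma^{-1/2}U^T\Gamma^+V\Sigma^{-1/2}.
$$
Let $\hat C$ be the first block row of $U\Sigma^{1/2}$, and $\hat B$ the first block column of $\Sigma^{1/2}V^T$.
4. If every $\hat F$ is invertible, the truncation of order $n$ has the blocks
$$
\big(s_0I-\hat F^{-1},\ \hat F^{-1}\hat B,\ \hat C\hat F^{-1},\ E_0-\hat C\hat F^{-1}\hat B\big).
\tag{3}
$$
Otherwise it is undefined. A block in which nothing is kept becomes the static gain $E_0$.

Ties and the choice of singular vectors are resolved arbitrarily.

Suppose $n=\deg K$. Comparing full-rank factorizations in (2) gives $U\Sigma^{1/2}=\mathcal OW$ and $\Sigma^{1/2}V^T=W^{-1}\mathcal C$ for an invertible $W$. Then $\hat F=W^{-1}FW$, and (3) equals $(W^{-1}A_KW,W^{-1}B_K,C_KW,D_K)$. So this truncation is a minimal realization of $K$. We call it the *normal realization*.

**Lemma 3.** Let $K_j\rightharpoonup K$ in $\mathcal K_\gamma$. Along a subsequence, the truncations of $K_j$ of order $\deg K$ are defined and converge to a minimal realization of $K$.

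*Proof:* Some $s'\in\Lambda$ is not a pole of $K$. The identity $(I-PK)S(K)=I$ shows that $S(K)$ is invertible at $s'$. Hence $K_j(s')\to K(s')$ by Lemma 2.

Pass to a subsequence on which step 1 always selects the same $s_0$. By the selection rule, $K_j(s_0)$ is bounded. So is $S(K_j)(s_0)^{-1}=I-P(s_0)K_j(s_0)$. Therefore $S(K)(s_0)$ is invertible, and by Lemma 2 the matrices $E_0,\Gamma,\Gamma^+$ of each block converge to those of $K$.

Exactly $\deg K$ of the merged singular values have positive limits, and for large $j$ these are the ones kept. Along a further subsequence, the kept factors $U,\Sigma,V$ converge to compact singular value decompositions of the limiting matrices $\Gamma$. The limits of the matrices $\hat F$ are invertible, as shown above. Thus (3) converges to a minimal realization of $K$. ∎

### B. Reduced controllers

For $\eta>0$, call $K$ *$\eta$-reduced*, with respect to the choices made above, if each stabilizing truncation $x$ of order less than $\deg K$ satisfies

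$$
f(x)+d(x,K)\ge f(K)+\eta/2 .
\tag{4}
$$

The next lemma takes the place of coercivity.

**Lemma 4.** For every $\gamma$ there are $C_0,q_0\ge1$ with the following property. Let $0<\eta\le1$, let $\mu=C_0\eta^{-q_0}$, and let $K\in\mathcal K_\gamma$ be $\eta$-reduced, with normal realization $x$. Then:

(i) $\|x\|\le\mu$, and $\mu$ is a bound at $x$.

(ii) $d(K,K')\ge1/\mu$ for every $K'\in\mathcal K_\gamma$ with $\deg K'<\deg K$.

*Proof:* Fix $\eta$. We first show that some finite $\mu$ works. Otherwise there are $\eta$-reduced $K_j\in\mathcal K_\gamma$ violating (i) or (ii) with $\mu=j$. By Lemmas 2 and 3, we may assume that $K_j\rightharpoonup K$ and that the truncations $\hat x_j$ of order $\deg K$ converge to a minimal realization $\hat x$ of $K$. As $\hat x$ is stabilizing, so is $\hat x_j$ for large $j$, and

$$
f(\hat x_j)\to f(K)\le\liminf f(K_j),\qquad d(\hat x_j,K_j)\to0 .
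$$

Thus $\hat x_j$ eventually violates (4). It follows that $\deg K_j=\deg K$ and that $\hat x_j$ is the normal realization of $K_j$. Since $\hat x_j\to\hat x$, property (i) holds for large $j$.

So (ii) fails, and there are $K_j'\in\mathcal K_\gamma$ with $\deg K_j'<\deg K$ and $d(K_j',K)\to0$. This contradicts the lower semicontinuity of the degree.

Let $\mu(\eta)<\infty$ be the infimum of the values $\mu\ge1$ that work for all $\eta$-reduced controllers and all choices. Every larger value also works, and $\mu(\eta)$ is nonincreasing in $\eta$.

This function is semialgebraic. Quantifying over controllers means quantifying over minimal realizations in finitely many spaces $X_r$. Stability, minimality, the choice of $s_0$, the ordered singular value decompositions and (3) are semialgebraic conditions. So are (4), (i) and (ii). Hence $\mu(\eta)+1\le C_0\eta^{-q_0}$ on $(0,1]$ for suitable $C_0,q_0$. ∎

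### C. Padding

States that have been removed may become useful again. A *padding* $\pi$ of $X_r$ replaces each block $(A_K,B_K,C_K,D_K)$ by

$$
\left(\begin{bmatrix}A'&*&*\\0&A_K&*\\0&0&A''\end{bmatrix},\ 
\begin{bmatrix}*\\B_K\\0\end{bmatrix},\ 
\begin{bmatrix}0&C_K&*\end{bmatrix},\ D_K\right).
$$

Here $A',A''$ are fixed Hurwitz matrices, possibly empty, the stars are fixed matrices, and the new order of block $l$ is at most $k_l$. Padding preserves the transfer function. It adds only the eigenvalues of $A'$ and $A''$ to the closed loops, so it also preserves stability.

Let $x\in X_r$ be a minimal realization of $K$. Every stabilizing realization of $K$ in a space $X_{r'}$ is blockwise similar to some $\pi(x)$. This is the Kalman decomposition, with respect to the reachable subspace and its unobservable part.

The paddings of $X_r$ are parametrized by a finite union of open sets in Euclidean spaces. For each $r$ we fix a dense sequence $\pi^r_1,\pi^r_2,\dots$ of them.

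## V. FIRST-ORDER DESCENT METHOD

### A. Preparation

We need a Kurdyka–Łojasiewicz inequality that remains valid near the stability boundary and at infinity.

**Lemma 5.** For every $v\in\mathbb R$ there are $c,\rho>0$ and $\kappa\in(0,1)$ such that every stabilizing realization $x$ with $|f(x)-v|<\rho$ satisfies

$$
(1+\|x\|)^3\operatorname{dist}(0,\partial f(x))\ge c\,|f(x)-v|^\kappa .
$$

*Proof:* It suffices to treat one space $X_r$ and one sign $\sigma\in\{-1,1\}$ of $f-v$. Denote the left-hand side by $w(x)$, which is a semialgebraic function. The levels $\{f=v+\sigma t\}$ are either empty for all small $t>0$ or nonempty for all small $t>0$. Only the second case needs proof.

Let $\ell(t)$ be the infimum of $w$ on this level. Select a semialgebraic curve $x(t)$ on these levels with $w(x(t))\le\ell(t)+t$. It is $C^1$ for small $t>0$.

The directional derivatives of $f$ at $x(t)$ along $\pm\dot x(t)$ are $\pm\sigma$. By Clarke regularity, every $\zeta\in\partial f(x(t))$ satisfies $\langle\zeta,\dot x(t)\rangle=\sigma$. Hence

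$$
1\le\operatorname{dist}(0,\partial f(x(t)))\,\|\dot x(t)\|.
$$

The curve $y=x/\sqrt{1+\|x\|^2}$ is bounded and semialgebraic, so $\|\dot y\|\le Ct^{-\kappa}$ for some $\kappa\in(0,1)$. Also $\|\dot x\|\le(1+\|x\|)^3\|\dot y\|$. Therefore $1\le C(\ell(t)+t)t^{-\kappa}$, which gives $\ell(t)\ge t^\kappa/(2C)$ for small $t$. ∎

### B. Descent step generator

Fix an integer *level* $m\ge0$, put $\lambda=2^{-m}$, and fix a stabilizing *center* $K\in\mathcal K$. We seek descent for

$$
g(x)=f(x)+\lambda\, d(x,K).
$$

At a stabilizing $x\in X_r$, define the convex model

$$
\phi(h)=\max_\nu\|T^\nu(x)+(T^\nu)'(x)h\|_\infty+\lambda\|\Phi(x)+\Phi'(x)h-\Phi(K)\|
$$

and the criticality measure

$$
\theta=g(x)-\min_{\|h\|\le1}\big\{\phi(h)+\tfrac12\|h\|^2\big\}\ge0 .
\tag{5}
$$

An *evaluation* is the computation of one H∞ norm per plant, together with one peak frequency and a pair of singular vectors. One evaluation gives $g$ at a point, or gives $\phi(h)$ and a subgradient of $\phi$ at $h$, by the formulas in [1, Sec. III].

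We solve (5) by the ellipsoid method. For a convex function with values in $[-B,B]$ on the unit ball of $\mathbb R^n$, this method finds in $J$ steps a point within $2B\exp(-J/(2n^2))$ of the minimum value [21, Thm. 2.4]. For $n=1$ it is bisection.

**Descent step generator**

1. Obtain $h$ from $6(m+1)(\dim X_r)^2$ ellipsoid steps on the program in (5).
2. Return a point $x^+$ minimizing $g$ among $x$ and those of the points $x+2^{-i}h$, $0\le i\le m$, that are stabilizing.

**Lemma 6.** We always have $g(x^+)\le g(x)$. If $M\le2^m$ is a bound at $x$, then

$$
\theta\le\lambda^2+2M\big(g(x)-g(x^+)\big).
$$

*Proof:* The first claim is immediate. For the second, $\phi$ is $M$-Lipschitz, and Taylor's formula gives

$$
|g(x+h')-\phi(h')|\le\tfrac M2\|h'\|^2\qquad(\|h'\|\le1/M).
\tag{6}
$$

The objective in (5) differs from $g(x)$ by at most $2M$ on the unit ball. So step 1 has error at most $4Me^{-3(m+1)}\le M8^{-m}\le\lambda^2$. That is,

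$$
\phi(h)+\tfrac12\|h\|^2\le g(x)-\theta+\lambda^2 .
$$

One of the trial step lengths $t$ lies in $(1/(2M),1/M]$, and $x+th$ is stabilizing. Convexity and (6) give

$$
g(x+th)\le g(x)-t(\theta-\lambda^2)-\tfrac t2\|h\|^2+\tfrac{Mt^2}2\|h\|^2\le g(x)-t(\theta-\lambda^2).
$$

Thus $\theta-\lambda^2\le(g(x)-g(x^+))/t$, and the claim follows. ∎

**Lemma 7.** Suppose that $x$ realizes the center $K$, that $M\le2^{m-1}$ is a bound at $x$, and that $g(x)-g(x^+)\le\lambda^2$. Then there is a stabilizing $x'\in X_r$ with

$$
\|x'-x\|\le2\lambda,\qquad \operatorname{dist}(0,\partial f(x'))\le9M\lambda,\qquad |f(x')-f(x)|\le8M\lambda^2 .
$$

*Proof:* Lemma 6 gives $\theta\le3M\lambda^2$. By (5) and (6),

$$
g(x+h)\ge g(x)-\theta-M\|h\|^2\qquad(\|h\|\le1/M).
$$

Let $h$ minimize $g(x+h)+2M\|h\|^2$ on this ball, and put $x'=x+h$. Comparison with $h=0$ gives $M\|h\|^2\le\theta$. So $\|h\|<2\lambda\le1/M$, and the minimizer is interior.

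The function $\lambda d(\cdot,K)$ is $M\lambda$-Lipschitz on the ball. Fermat's rule and the sum rule give

$$
\operatorname{dist}(0,\partial f(x'))\le4M\|h\|+M\lambda\le9M\lambda .
$$

Finally, $g(x)=f(x)$, $g(x)-2\theta\le g(x')\le g(x)$, and $0\le g(x')-f(x')\le2M\lambda^2$. These imply the last estimate. ∎

### C. The algorithm

The method charges a price $\eta_m$ per state and a price $\lambda_m$ per unit of distance moved. The two prices vanish at different speeds:

$$
\lambda_m=2^{-m},\qquad \eta_m=\frac{\eta_0}{m+1}.
$$

**First-order algorithm with changes of order**

0. Choose a stabilizing $K_0\in\mathcal K$ and $\eta_0\in(0,1]$. Put $j=m=0$.
1. Compute the truncations of $K_j$. Each stabilizing truncation $x\in X_r$ supplies the *candidates* $x,\pi_1^r(x),\dots,\pi_m^r(x)$.
2. Apply the step generator, with level $m$ and center $K_j$, to every candidate.
3. Among $K_j$ and the controllers realized by the outputs, choose $K^+$ minimizing
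$$
\Psi_j(K)=f(K)+\eta_m\deg K+\lambda_m d(K,K_j).
$$
Put $p_j=\Psi_j(K_j)-\Psi_j(K^+)\ge0$.
4. If $p_j>\lambda_m^2$, put $K_{j+1}=K^+$ (*serious step*). Otherwise put $K_{j+1}=K_j$ and increase $m$ by one (*null step*).
5. Increase $j$ by one and return to step 1.

### D. Convergence

**Theorem 1.** Assume (R), which holds for regular plants. Let $K_0\in\mathcal K$ be any stabilizing controller, and let $\gamma\ge f(K_0)+k\eta_0$. Then all iterates belong to $\mathcal K_\gamma$, and there is $K_*\in\mathcal K_\gamma$ such that the following hold.

(a) We have $\deg K_j=\deg K_*$ for all large $j$. For some $\alpha>0$ and every $\nu$,

$$
\|H^\nu(K_j)-H^\nu(K_*)\|_\infty+\|T^\nu(K_j)-T^\nu(K_*)\|_\infty=O(j^{-\alpha}).
$$

(b) Every stabilizing realization of $K_*$, in any of the spaces $X_r$, is a critical point of $f$.

(c) For every $\varepsilon\in(0,1/2]$, the algorithm reaches an iterate with an $\varepsilon$-critical normal realization within $C\varepsilon^{-2}\log^q(1/\varepsilon)$ evaluations. Here $C$ and $q$ depend only on the plants, $\mathcal K$, $\Lambda$, $\eta_0$ and $\gamma$.

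*Proof:* *1) Counting steps.* Put $V_j=\Psi_j(K_j)=f(K_j)+\eta_m\deg K_j$, where $m$ is the level of iteration $j$. A null step does not increase $V_j$. A serious step gives

$$
V_j-V_{j+1}=p_j+\lambda_m d(K_{j+1},K_j).
\tag{7}
$$

Hence $0\le f(K_j)\le V_j\le\gamma$, and $K_j\in\mathcal K_\gamma$. Level $m$ contains at most $\gamma4^m$ serious steps. Every level therefore ends, and levels $0,\dots,m$ together contain at most

$$
(2\gamma+1)4^m
\tag{8}
$$

iterations. The sequence $V_j$ decreases to a limit $v$. Since $\eta_m$ and $\lambda_m$ tend to zero, we get $f(K_j)\to v$ and $p_j\to0$.

For a candidate $x$ of order $n$, the output $x^+$ realizes a controller of degree at most $n$. With $g$ centered at $K_j$, step 3 therefore gives

$$
p_j\ge f(K_j)-g(x^+)+\eta_m(\deg K_j-n).
\tag{9}
$$

Apply (9) to the stabilizing truncations of lower order, and use $g(x^+)\le g(x)$ and $\lambda_m\le1$. This shows that

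$$
p_j\le\eta_m/2\quad\Longrightarrow\quad K_j\text{ is }\eta_m\text{-reduced}.
\tag{10}
$$

*2) Null steps, and proof of (c).* Let $\mu_m=C_0\eta_m^{-q_0}$ be given by Lemma 4. It grows polynomially in $m$. So there is $m_0$, depending only on the data listed in (c), such that $\lambda_m^2\le\eta_m/2$ and $\mu_m\le2^{m-1}$ for $m\ge m_0$.

Let $\bar K_m$ be the iterate at the null step of level $m$, and let $\bar x_m$ be its normal realization. For $m\ge m_0$, (10) and Lemma 4 show that $\|\bar x_m\|\le\mu_m$ and that $\mu_m$ is a bound at $\bar x_m$. By (9), $g(\bar x_m)-g(\bar x_m^+)\le\lambda_m^2$. Lemma 7 yields a stabilizing $x_m'$ with

$$
\|x'_m-\bar x_m\|\le2\lambda_m,\quad
\operatorname{dist}(0,\partial f(x'_m))\le9\mu_m\lambda_m,\quad
|f(x'_m)-f(\bar K_m)|\le8\mu_m\lambda_m^2 .
\tag{11}
$$

Thus $\bar x_m$ is $\varepsilon$-critical once $9\mu_m\lambda_m\le\varepsilon$. The first such $m\ge m_0$ satisfies $m=O(\log(1/\varepsilon))$ and $2^m\le C\varepsilon^{-1}\log^{q_0}(1/\varepsilon)$.

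An iteration at level $m$ has at most $(k+1)(m+1)$ candidates, and each uses $O(m+1)$ evaluations. Together with (8), this proves (c) with $q=2q_0+2$.

*3) Convergence of the values.* By (11), $f(x'_m)\to v$ and $\|x_m'\|\le\mu_m+1$. For large $m$, Lemma 5 gives $|f(x'_m)-v|^\kappa\le C\mu_m^4\lambda_m$.

Fix $0<\beta<\min\{1,1/\kappa-1\}$. Since $\mu_m$ grows polynomially and $\lambda_m$ decays geometrically, (11) implies

$$
|f(\bar K_m)-v|\le C\lambda_m^{1+\beta}.
\tag{12}
$$

*4) Finite length.* The serious steps of level $m$ lead from $\bar K_{m-1}$ to $\bar K_m$. Summing (7) over them gives

$$
\sum\big(p_j+\lambda_md(K_{j+1},K_j)\big)
=f(\bar K_{m-1})-f(\bar K_m)+\eta_m(\deg\bar K_{m-1}-\deg\bar K_m).
\tag{13}
$$

The left-hand side is nonnegative, and the difference of costs is $o(\eta_m)$ by (12). Hence the integers $\deg\bar K_m$ are eventually nonincreasing, and so eventually constant. For large $m$, both sides of (13) are then at most $C\lambda_m^{1+\beta}$.

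The distance traveled at level $m$ is consequently at most $C\lambda_m^\beta$, which is summable. Since $(\mathcal K_\gamma,d)$ is compact, the whole sequence converges to some $K_*\in\mathcal K_\gamma$, and

$$
d(K_j,K_*)\le C\lambda_m^\beta\qquad\text{for all }j\text{ at level }m.
\tag{14}
$$

*5) Proof of (a).* At a large level $m$, every iteration has $p_j\le C\lambda_m^{1+\beta}\le\eta_m/2$. This follows from (13) for serious steps and from step 4 of the algorithm for null steps. By (10), $K_j$ is $\eta_m$-reduced.

If $\deg K_*<\deg K_j$, Lemma 4(ii) gives $d(K_j,K_*)\ge1/\mu_m$. This contradicts (14) for large $m$. By lower semicontinuity of the degree, $\deg K_j=\deg K_*$ eventually.

For $t>0$, let $e(t)$ be the supremum of

$$
\max_\nu\big(\|H^\nu(K)-H^\nu(K_*)\|_\infty+\|T^\nu(K)-T^\nu(K_*)\|_\infty\big)
$$

over all $K\in\mathcal K_\gamma$ with $\deg K=\deg K_*$ and $d(K,K_*)\le t$. This function is semialgebraic, and it is finite by (R).

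Consider any sequence of such controllers with $t\to0$. By Lemma 3, a subsequence of their normal realizations converges to a minimal realization of $K_*$. That realization is stabilizing, so the closed loops converge in $\mathbf H_\infty$ along the subsequence. It follows that $e(t)\to0$, and hence $e(t)=O(t^{\alpha'})$ for some $\alpha'>0$.

By (8), $\lambda_m\le Cj^{-1/2}$ for $j\ge1$ at level $m$. Now (14) proves (a) with $\alpha=\alpha'\beta/2$.

*6) Proof of (b).* By (a) and Lemma 3, a subsequence of the normal realizations $x_j$ of $K_j$ converges to a minimal realization $x_*\in X_r$ of $K_*$. Fix $\pi=\pi_i^r$ and put $\tilde x=\pi(x_*)$.

For large $j$ in the subsequence, $\pi(x_j)$ is a candidate that realizes the center $K_j$. These candidates share a bound $M$, because they converge to the stabilizing point $\tilde x$. By (9) and Lemma 6, their criticality measures satisfy

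$$
\theta\le\lambda_m^2+2M(p_j+k\eta_m)\longrightarrow0 .
$$

Passing to the limit in (5), we obtain

$$
\max_\nu\|T^\nu(\tilde x)+(T^\nu)'(\tilde x)h\|_\infty+\tfrac12\|h\|^2\ge f(\tilde x)\qquad(\|h\|\le1).
$$

So all directional derivatives of $f$ at $\tilde x$ are nonnegative, and $0\in\partial f(\tilde x)$.

The graph of $\partial f$ is closed over the stabilizing set, and the $\pi_i^r$ are dense. Hence $\pi(x_*)$ is critical for every padding $\pi$. A blockwise similarity is a linear automorphism of the realization space that preserves $f$, so it preserves criticality. By Section IV-C, this covers every stabilizing realization of $K_*$. ∎

### E. Practical aspects

*Performance.* Removing a state can raise the cost, but no iterate exceeds $f(K_0)+k\eta_0$, and $\eta_0$ can be arbitrarily small. Both prices vanish in the limit, so (b) concerns the original cost.

*Singular plants.* Without (R), the algorithm is still defined and $p_j\to0$. The argument of part 6, applied without padding, shows that every stabilizing accumulation point of the normal realizations is critical. This is the certificate of [1].

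To obtain all of Theorem 1, one can add the channels $\rho H^\nu$, with $\rho>0$, to the maximum that defines $f$, much as in [1, Sec. VII-B]. They are closed loops of plants of the form (1), and they make (R) automatic. The limit is then critical for the augmented cost. It is also critical for the original cost if the added channels are inactive there.

*Limitations.* The analysis assumes exact arithmetic and exact evaluations, and we report no numerical tests. The exponents $q$ and $\alpha$ are not explicit, and the constants depend on the dimensions. The theorem does not cover every smooth controller parametrization allowed in [1], and it does not assert local or global optimality.

## VI. CONCLUSION

For regular plants and block-diagonal controllers of bounded order, nonsmooth H∞ synthesis can be made to converge from every stabilizing controller, with no assumption on the iterates. The method detects degeneration by Hankel truncation and identifies the limiting order in finitely many steps. Its closed loops converge in norm, and the limit controller is critical in each of its admissible stabilizing realizations. Explicit exponents and a finite-precision analysis remain open.
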